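# Necessary and sufficient conditions for global incremental exponential stability of weakly coupled Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which pairs of time-invariant, globally Lipschitz, globally incrementally exponentially stable $\mathcal C^1$ systems keep this stability property under weak additive coupling. It survives all bounded Lipschitz couplings if and only if each subsystem has an exponential Finsler Lyapunov function whose logarithm has a bounded gradient in the state. Such a function need not exist, and when it exists it cannot always be taken quadratic. The property survives all Lipschitz couplings if and only if each Jacobian is uniformly negative in some constant norm. When either condition fails, a single smooth coupling of the corresponding class destroys the property at every positive gain. For weak linear coupling to a stable linear system, uniform negativity outside a compact set suffices. Apart from a borderline case, the converse of this last statement holds for asymptotically homogeneous vector fields.

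## I. Introduction

A system is incrementally exponentially stable (IES) when the distance between any two solutions decays exponentially, with constants that do not depend on the solutions [2]–[4]. For
$$\dot x=f(x),\qquad x\in\mathbb R^n,\tag{1}$$
this is usually certified in one of two ways. One can look for a norm in which the Jacobian $J_f$ has uniformly negative matrix measure [5]. One can also look for an exponential Finsler Lyapunov function $V(x,\delta x)$, which decays along (1) and the displacement dynamics $\dot{\delta x}=J_f(x)\delta x$ [4]. The first certificate is only sufficient, whereas converse theorems are available for the second [6]–[8].

The two certificates behave differently in interconnections. The first yields a global small-gain theorem [5], [9]. For the second, Arkhis and Efimov [1] obtained IES for small gains on compact connected forward invariant sets. Globally, under additional hypotheses, they obtained weak IES (WIES), in which the overshoot may grow with the initial conditions. Their proofs use a bound $|\partial V/\partial x|\le\gamma(x)|\delta x|^2$ with $\gamma$ continuous, which they regard as technical.

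This raises a question: *which pairs of globally IES systems are still globally IES after weak coupling?* To our knowledge it has not been studied. The converse theorems above concern isolated systems, and a bounded derivative of the metric appears in [6, Proposition 3] as a hypothesis. Converse small-gain theorems such as [10] concern input-output gains.

The closest work is that of Duvall and Sontag [11]. They showed that contraction of an unforced system does not imply entrainment, and that a Riemannian metric contracted under every constant additive input must be constant. The latter result restricts a given certificate, but does not say which systems remain stable. For Lur'e systems, incremental stability under all inputs is related to a linear differential inclusion in [12]. In our question there is no free input, the couplings are static, and the stability constants may depend on them.

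In this paper we answer the question for time-invariant, globally Lipschitz subsystems. The answer is expressed by the function $\gamma$ of [1]. Bounded Lipschitz couplings are tolerated exactly when $\gamma$ can be taken bounded. All Lipschitz couplings are tolerated exactly when the certificate can be taken independent of the state. Thus uniform negativity of the Jacobian, although not necessary for IES, is necessary for a global small-gain theorem covering all Lipschitz couplings. We also treat linear coupling to a linear system. Examples separate the conditions and show that WIES cannot be replaced by IES in the global theorem of [1].

**Notation**

- $|\cdot|$ is the Euclidean norm or the matrix norm it induces, and $r(\cdot)$ is the spectral radius.
- The matrix measure of a norm $\|\cdot\|$ is $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$.
- $\mathcal K_\infty$ is the set of increasing homeomorphisms of $\mathbb R_+=[0,\infty)$.
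- $e_1,e_2$ is the standard basis of $\mathbb R^2$, and $S$ is the rotation by $\pi/2$.

## II. Preliminaries

We study the interconnection
$$\dot x=f_1(x)+\rho_1g_1(y),\qquad \dot y=f_2(y)+\rho_2g_2(x),\tag{2}$$
where $z=(x,y)\in\mathbb R^n\times\mathbb R^m$ and $\rho_1,\rho_2>0$. All vector fields and couplings are $\mathcal C^1$. The flow of the system under discussion is denoted by $\phi$, and its derivative in the initial condition by $D\phi$.

### A. Incremental exponential stability

**Definition 1.** System (1) is *globally IES* if it is forward complete and there are $K\ge1$ and $\lambda>0$ such that
$$|\phi(t,x_1)-\phi(t,x_2)|\le Ke^{-\lambda t}|x_1-x_2|\qquad\text{for all }x_1,x_2\text{ and }t\ge0.$$
It is *globally WIES* [1] if this holds with $K$ replaced by an increasing function of $|x_1|+|x_2|$.

The IES estimate is equivalent to $|D\phi(t,x)|\le Ke^{-\lambda t}$ for all $x$ and $t\ge0$. By the contraction principle, a globally IES system has a unique equilibrium. The Jacobian there is Hurwitz.

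**Definition 2.** A $\mathcal C^1$ function $V(x,v)$ is an *exponential Finsler Lyapunov function with rate* $\lambda>0$ for (1) if, for some $\underline c,\bar c>0$ and all $x,v\in\mathbb R^n$,
$$\underline c|v|^2\le V\le\bar c|v|^2,\qquad \dot V:=\partial_xV\,f(x)+\partial_vV\,J_f(x)v\le-2\lambda V.$$
It has *slope* $\gamma\in\mathbb R_+$ if $|\partial_xV|\le2\gamma V$ everywhere, and *bounded slope* if this holds for some $\gamma$.

We measure negativity of the Jacobian by
$$\sigma(f)=\inf_{\|\cdot\|}\ \sup_x\mu(J_f(x)),\qquad \sigma_\infty(f)=\inf_{\|\cdot\|}\ \limsup_{|x|\to\infty}\mu(J_f(x)),$$
where the infima run over all norms on $\mathbb R^n$.

### B. Displacement dynamics along paths

A *path* is a Lipschitz curve $\xi:[0,T]\to\mathbb R^n$. Its *input* is $u_\xi=\dot\xi-f(\xi)$, and $\Phi_\xi(t,s)$ is the transition matrix of $\dot v=J_f(\xi(t))v$. For a fixed initial point, $\xi$ and $\Phi_\xi$ depend continuously on $u_\xi$ in the $L^1$ norm. Coppel's inequality (see [5]) reads
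$$\|\Phi_\xi(t,s)\|\le\exp\int_s^t\mu(J_f(\xi(\tau)))\,d\tau.\tag{3}$$
If (1) is globally IES, differentiating $s\mapsto\phi(t-s,\xi(s))$ gives Alekseev's estimate
$$|\xi(t)-\phi(t,\xi(0))|\le K\int_0^te^{-\lambda(t-s)}|u_\xi(s)|\,ds.\tag{4}$$
We also use the usual linear small-gain argument.

**Lemma 1.** Consider, on an interval starting at $0$,
$$\dot v_1=A_1(t)v_1+B_1(t)v_2,\qquad \dot v_2=A_2(t)v_2+B_2(t)v_1.$$
Suppose that $|B_i|\le b_i$ and that the transition matrix of $A_i$ is bounded by $K_ie^{-\beta_i(t-s)}$ for $s\le t$, with $\beta_i>0$. If $K_1K_2b_1b_2<\beta_1\beta_2$, then $|v(t)|\le Ke^{-\lambda t}|v(0)|$, where $K,\lambda>0$ depend only on the $K_i,\beta_i,b_i$.

*Proof.* By variation of constants, $|v_i|\le p_i$, where $p_i(0)=K_i|v_i(0)|$ and $\dot p_i=-\beta_ip_i+K_ib_i|v_{3-i}|$. Hence $\dot p_i\le-\beta_ip_i+K_ib_ip_{3-i}$. The matrix of this comparison system is Metzler and Hurwitz. ∎

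## III. Problem statement

We fix the two subsystems and ask whether (2) is globally IES at small gains for every coupling in a given class.

**Assumption 1.** The systems $\dot x=f_1(x)$ and $\dot y=f_2(y)$ are globally IES.

**Assumption 2.** The Jacobians $J_{f_1}$ and $J_{f_2}$ are bounded.

Global Lipschitz continuity is also assumed in the global theorem of [1]. We indicate where it is not needed.

Let $\mathcal L$ be the class of $\mathcal C^1$ couplings with bounded Jacobian, and let $\mathcal B$ consist of the bounded members of $\mathcal L$. Under Assumption 1, estimate (4) and Gronwall's lemma show that (2) is forward complete for $g_1,g_2\in\mathcal L$.

**Definition 3.** The pair $(f_1,f_2)$ *tolerates* a class of couplings if, for all $g_1,g_2$ in the class, there is $\rho^*>0$ such that (2) is globally IES whenever $\rho_1,\rho_2\le\rho^*$.

Neither $\rho^*$ nor the stability constants are required to be uniform over the class.

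## IV. Main results

The first result describes, in terms of paths, which rates and slopes a Finsler Lyapunov function can have. The next two characterize tolerance of $\mathcal B$ and of $\mathcal L$. The last concerns linear couplings.

**Theorem 1.** Let $f$ be $\mathcal C^1$, $\lambda>0$ and $\gamma\ge0$. Consider the property that, for some $K\ge1$, every path on every interval $[0,T]$ satisfies
$$|\Phi_\xi(T,0)|\le K\exp\Big(-\lambda T+\gamma\int_0^T|u_\xi|\,dt\Big).\tag{5}$$

1. If (1) has an exponential Finsler Lyapunov function with rate $\lambda$ and slope $\gamma$, then (5) holds with $K=\sqrt{\bar c/\underline c}$.
2. If (5) holds, then for each $\varepsilon\in(0,\lambda)$ there is such a function with rate $\lambda-\varepsilon$ and slope $\gamma+\varepsilon$. It also satisfies $|\partial_vV|\le\zeta|v|$ for a constant $\zeta$.
3. If (5) holds with $\gamma=0$, then $\sigma(f)\le-\lambda$.

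*Proof.* Along a path and its displacement dynamics,
$$\tfrac{d}{dt}V=\dot V+\partial_xV\,u_\xi\le2(-\lambda+\gamma|u_\xi|)V.\tag{6}$$
This gives item 1.

Now assume (5) and define
$$F(x,v)=\sup_{T\ge0,\ \xi(0)=x}\ \exp\Big(\lambda T-\gamma\int_0^T|u_\xi|\,dt\Big)\,|\Phi_\xi(T,0)v|.$$
Each $F(x,\cdot)$ is a norm, and $|v|\le F(x,v)\le K|v|$. Concatenating paths shows that, for every path on $[0,\tau]$,
$$F(\xi(\tau),\Phi_\xi(\tau,0)v)\le\exp\Big(-\lambda\tau+\gamma\int_0^\tau|u_\xi|\,dt\Big)F(\xi(0),v).\tag{7}$$
Apply this to the segment from $x$ to $x'$, traversed in time $\tau\to0$. The integral tends to $|x'-x|$ and the transition matrix tends to $I$. Therefore
$$F(x',v)\le e^{\gamma|x'-x|}F(x,v).\tag{8}$$
If $\gamma=0$, then $F$ does not depend on $x$. Inequality (7) for the constant path at $x$ then gives $\mu(J_f(x))\le-\lambda$ in the norm $F$. This proves item 3.

For item 2, note that $F$ is locally Lipschitz by (8). At its points of differentiability, (7) with zero input and (8) give
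$$\dot F\le-\lambda F,\qquad|\partial_xF|\le\gamma F,\qquad|\partial_vF|\le K.$$
It remains to smooth $F$. For $0<q<1$, let $\theta_q$ be a smooth probability density on $\mathbb R^n\times\mathbb R^{n\times n}$ supported in $\{|h|\le q,\ |P-I|\le q\}$. Put
$$F_q(x,v)=\int F(x+h,Pv)\,\theta_q(h,P)\,dh\,dP.$$
For $v\ne0$, the image of $\theta_q$ under $(h,P)\mapsto(x+h,Pv)$ has a smooth density that depends smoothly on $(x,v)$. Thus $F_q$ is smooth on $\{v\ne0\}$, and its first derivatives can be computed under the integral. We obtain $|\partial_xF_q|\le\gamma F_q$, $|\partial_vF_q|\le2K$ and $|F_q-F|=o(1)|v|$ as $q\to0$.

Uniformly for $x$ in a compact set, $f(x)-f(x+h)=o(1)$ and $PJ_f(x)-J_f(x+h)P=o(1)$. On such a set, therefore, $\dot F_q\le-\lambda F_q+o(1)|v|$.

Fix $\delta\in(0,1)$ and a smooth, locally finite partition of unity $(\psi_j)_{j\ge1}$ on $\mathbb R^n$ with compact supports. Choose $q_j$ so that, on the support of $\psi_j$,
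$$\dot F_{q_j}\le-\lambda F_{q_j}+\delta|v|,\qquad(1+|\nabla\psi_j|)(1+|f|)\,|F_{q_j}-F|\le2^{-j}\delta|v|.$$
Let $G=\sum_j\psi_jF_{q_j}$. Since $\sum_j\nabla\psi_j=0$, we have for $v\ne0$
$$|G-F|\le\delta|v|,\quad|\partial_xG|\le\gamma G+\delta|v|,\quad|\partial_vG|\le2K,\quad\dot G\le-\lambda G+2\delta|v|.$$
The function $V=G^2$ is $\mathcal C^1$ also at $v=0$, because it is $O(|v|^2)$ and its gradient is $O(|v|)$ there. For small $\delta$ it has all the required properties. ∎

**Remark 1.** For $\gamma=0$, the function $F$ is the classical Lyapunov norm of a linear differential inclusion [13]. State-dependent extremal norms for cocycles are studied in [14]. The patching step follows smooth converse Lyapunov theory [15]. Here the penalty on the input is what prescribes the slope.

Two lemmas connect Theorem 1 with the interconnection. Estimate (5) involves inputs of arbitrary amplitude, whereas a weak bounded coupling produces only small ones. The first lemma closes this gap without any uniform continuity of the Jacobian.

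**Lemma 2.** Let $|J_f|\le L$. Suppose there are $a,T>0$ such that $|\Phi_\eta(T,0)|\le1/2$ for every path $\eta$ on $[0,T]$ with $|u_\eta|\le a$. Then (5) holds for all paths, with
$$K=2e^{LT},\qquad\lambda=\frac{\ln2}{T},\qquad\gamma=\frac{4Le^{2LT}}{a}.$$

*Proof.* Let $\xi$ be any path on $[0,T]$ and put $E=\int_0^T|u_\xi|\,dt$. We track $\xi$ by saturated high-gain feedback. For $\varepsilon>0$, let
$$\dot\eta=f(\eta)-a\,\frac{\eta-\xi}{\max(|\eta-\xi|,\varepsilon)},\qquad\eta(0)=\xi(0).$$
Then $|u_\eta|\le a$. Put $d=|\eta-\xi|$ and $\chi=\min(1,d/\varepsilon)$. Almost everywhere,
$$\dot d\le Ld+|u_\xi|-a\chi.$$
Multiplying by $e^{-Lt}$ and integrating gives $\int_0^T\chi\,dt\le e^{LT}E/a$, a bound independent of $\varepsilon$.

Since $\xi([0,T])$ is compact, $|J_f(\eta)-J_f(\xi)|\le2L\chi+o(1)$ uniformly in $t$ as $\varepsilon\to0$. By variation of constants,
$$|\Phi_\xi(T,0)-\Phi_\eta(T,0)|\le e^{LT}\int_0^T|J_f(\xi)-J_f(\eta)|\,dt.$$
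Letting $\varepsilon\to0$, we get $|\Phi_\xi(T,0)|\le\frac12(1+\gamma E)\le\frac12e^{\gamma E}$. For a path of arbitrary duration, multiply these estimates over consecutive intervals of length $T$, and bound the remaining factor by $e^{LT}$. ∎

The second lemma shows that the $y$-subsystem can replay any input through a static coupling. Far from its equilibrium it moves fast, so the coupling can be almost flat.

**Lemma 3.** Let $\dot y=f_2(y)$ be globally IES with $|J_{f_2}|\le L$, and let $\kappa\in\mathcal K_\infty$. Suppose that for every integer $k\ge2$ the field $f_1$ has a path $\xi_k$ on $[0,k]$ with $|\Phi_{\xi_k}(k,0)|>1/2$. Then there is a smooth $g_1$ with
$$|g_1(y)|\le\kappa(|y|),\qquad\lim_{|y|\to\infty}J_{g_1}(y)=0,$$
such that (2) is not globally IES for any $\rho_1,\rho_2>0$ and any $g_2$. If $|u_{\xi_k}|\le1/k$ for all $k$, then also $|g_1|\le1$.

*Proof.* Translate the equilibrium of $f_2$ to the origin, and let $K,\lambda$ be the IES constants of $f_2$. After mollification we may assume that the inputs $u_k=u_{\xi_k}$ are smooth, with the same bounds.

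*Step 1: storing one signal.* Let $w:[0,T]\to\mathbb R^n$ be Lipschitz. Let $\eta$ solve $\dot\eta=f_2(\eta)$ with $|\eta(0)|=R$. Then $e^{-LT}R\le|\eta|\le KR$ on $[0,T]$. For $0\le s<s+h\le T$,
$$|\eta(s)|\le\sum_{i\ge0}|\eta(s+ih)-\eta(s+ih+h)|\le\frac{K\,|\eta(s)-\eta(s+h)|}{1-e^{-\lambda h}}.$$
Hence $|\eta(s+h)-\eta(s)|\ge cRh$, with $c=\lambda e^{-(\lambda+L)T}/K$. The map $\eta(t)\mapsto t$ therefore extends to a $1/(cR)$-Lipschitz function $\tau:\mathbb R^m\to[0,T]$.

Take a Lipschitz cutoff $0\le\chi\le1$ that equals $1$ on $[e^{-LT},K]$ and vanishes outside $[e^{-LT}/2,2K]$. Let $G$ be a mollification, at radius $1$, of $\chi(|y|/R)\,w(\tau(y))$. For large $R$, it is supported in the annulus $\{e^{-LT}R/4<|y|<4KR\}$, and
$$|G|\le\max|w|,\qquad|J_G|\le\Gamma/R,\qquad|G(\eta(t))-w(t)|\le\Gamma/R\ \text{ on }[0,T],$$
where $\Gamma$ does not depend on $R$.

*Step 2: storing all signals.* Enumerate as $(k_j,p_j)_{j\ge1}$ the pairs with $k\ge2$ and $p\in\mathbb Q\cap[1/k,k]$. Apply Step 1 to $w=u_{k_j}/p_j$ to obtain $\eta_j$ and $G_j$. Choose the radii $R_j$ successively so large that:

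- the annuli are disjoint and escape to infinity;
- $\Gamma_j/R_j\le1/j$;
- $|G_j(y)|\le\kappa(|y|)$ in the original coordinates.

Then $g_1=\sum_jG_j$ is smooth and satisfies the stated bounds.

*Step 3: loss of stability.* Fix $\rho_1,\rho_2,g_2$ and an integer $k>\max(\rho_1,1/\rho_1)$. Take $j\to\infty$ along indices with $k_j=k$ and $p_j\to\rho_1$. Let $(x_j,y_j)$ solve (2) from $(\xi_k(0),\eta_j(0))$.

As long as $t\le k$ and $|x_j-\xi_k|\le1$, the term $\rho_2g_2(x_j)$ is bounded independently of $j$. By (4), $|y_j-\eta_j|\le d$ for a constant $d$. For large $j$, the point $y_j$ thus stays in the $j$th annulus, and
$$|\rho_1g_1(y_j(t))-u_k(t)|\le\frac{\rho_1(d+1)}{j}+\Big|\frac{\rho_1}{p_j}-1\Big|\max|u_k|\longrightarrow0.$$
By Gronwall's lemma, the restriction $|x_j-\xi_k|\le1$ holds on all of $[0,k]$ for large $j$, and $x_j\to\xi_k$ uniformly.

The displacement dynamics of (2) along these solutions have uniformly bounded coefficients, and $J_{g_1}(y_j)\to0$ uniformly. Hence $\partial x_j(k)/\partial x(0)\to\Phi_{\xi_k}(k,0)$. It follows that $\sup_z|D\phi(k,z)|>1/2$ for every large $k$, which excludes global IES. ∎

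**Theorem 2.** Under Assumptions 1 and 2, the pair $(f_1,f_2)$ tolerates $\mathcal B$ if and only if both subsystems have exponential Finsler Lyapunov functions of bounded slope. More precisely:

1. Suppose such functions exist, with rates $\lambda_i$, slopes $\gamma_i$ and $K_i=\sqrt{\bar c_i/\underline c_i}$. Let $|g_i|\le a_i$ and $|J_{g_i}|\le b_i$. Then (2) is globally IES whenever
$$\beta_i:=\lambda_i-\rho_ia_i\gamma_i>0\quad(i=1,2),\qquad K_1K_2\,b_1b_2\,\rho_1\rho_2<\beta_1\beta_2.\tag{9}$$
This part does not need Assumption 2.
2. If $f_1$ has no such function, there is a smooth $g_1\in\mathcal B$ such that (2) is not globally IES for any $\rho_1,\rho_2>0$ and any $g_2$. The same holds with the indices exchanged.

*Proof.* The components of a solution of (2) are paths for $f_1$ and $f_2$, with inputs bounded by $\rho_1a_1$ and $\rho_2a_2$. By Theorem 1, their transition matrices are bounded by $K_ie^{-\beta_i(t-s)}$. Lemma 1, applied to the displacement dynamics of (2), gives item 1.

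For item 2, Theorem 1 shows that $f_1$ violates (5) for all $K,\lambda,\gamma$. The hypothesis of Lemma 2 therefore fails for $T=k$ and $a=1/k$, for every $k\ge2$. This supplies the paths required by Lemma 3, with $|u_{\xi_k}|\le1/k$. ∎

**Corollary 1.** Under Assumptions 1 and 2, if both Jacobians are uniformly continuous, the pair tolerates $\mathcal B$.

*Proof.* For each subsystem choose $T$ with $Ke^{-\lambda T}\le1/4$. By (4), a path with $|u_\eta|\le a$ stays within $Ka/\lambda$ of a solution. For small $a$, uniform continuity then gives $|\Phi_\eta(T,0)|\le1/2$. Apply Lemma 2 and Theorems 1 and 2. ∎

**Theorem 3.** Under Assumptions 1 and 2, the pair $(f_1,f_2)$ tolerates $\mathcal L$ if and only if $\sigma(f_1)<0$ and $\sigma(f_2)<0$.

Moreover, if $\sigma(f_1)\ge0$, then for every $\kappa\in\mathcal K_\infty$ there is a smooth $g_1\in\mathcal L$ with $|g_1(y)|\le\kappa(|y|)$ such that (2) is not globally IES for any $\rho_1,\rho_2>0$ and any $g_2$. This last statement does not need $J_{f_1}$ to be bounded.

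*Proof.* Sufficiency is known [5], [9], and follows from (3) and Lemma 1. By symmetry, it remains to prove the last statement.

Suppose that, for some $k$, every path on $[0,k]$ satisfies $|\Phi_\xi(k,0)|\le1/2$ for the field $f_1$. Extend a path of duration $t<k$ by moving quickly to the origin and resting there. As the transit time tends to zero, we get $|e^{(k-t)J_{f_1}(0)}\Phi_\xi(t,0)|\le1/2$. Thus $|\Phi_\xi(t,0)|\le e^{k|J_{f_1}(0)|}$.

Splitting an arbitrary path into intervals of length $k$ now gives (5) with $\gamma=0$ and $\lambda=\ln2/k$. By Theorem 1, $\sigma(f_1)<0$. If $\sigma(f_1)\ge0$, there is therefore no such $k$, and Lemma 3 applies. ∎

**Remark 2.** The function $\kappa$ may grow arbitrarily slowly. No growth restriction on the couplings short of boundedness can therefore weaken the condition of Theorem 3.

A fixed linear system cannot replay every signal through a linear coupling. In that case negativity of the Jacobian is needed only at infinity. Call $f$ *asymptotically homogeneous* if $J_f(x)-J_h(x)\to0$ as $|x|\to\infty$, for some $h\in\mathcal C^1(\mathbb R^n\setminus\{0\},\mathbb R^n)$ that is positively homogeneous of degree one.

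**Theorem 4.** Let (1) be globally IES, and consider
$$\dot x=f(x)+\rho_1Cy,\qquad\dot y=Ay+\rho_2Bx.\tag{10}$$

1. If $\sigma_\infty(f)<0$, then for every Hurwitz $A$ and all $B,C$, system (10) is globally IES whenever the product $\rho_1\rho_2$ is sufficiently small.
2. Let $f$ be asymptotically homogeneous and let $\omega<\sigma_\infty(f)$. Then there are a dimension $m$, a matrix $A$ whose eigenvalues have real part at most $-1$, and a matrix $C$ such that, for $B=0$ and every $\rho_1>0$,
$$\sup_{t\ge0,\ z}e^{-\omega t}|D\phi(t,z)|=\infty.$$

For asymptotically homogeneous $f$, global IES can thus be lost at every gain if $\sigma_\infty(f)>0$. If $\sigma_\infty(f)=0$, no positive rate is valid for all such linear systems.

*Proof of item 1.* With $w=\rho_1y$ and $\rho=\rho_1\rho_2$, the system becomes
$$\dot x=f(x)+Cw,\qquad\dot w=Aw+\rho Bx.$$
The unobservable part of $(C,A)$ is a stable linear system that is driven linearly by the other states and does not act on them. We may discard it and assume that $(C,A)$ is observable, the case $C=0$ being immediate.

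Choose a norm and $c,M,R>0$ such that $\mu(J_f(x))\le-c$ for $|x|>R$ and $\mu(J_f(x))\le M-c$ everywhere. Put $\delta=c/(2M)$.

*Claim.* There is $N$ such that, for all small $\rho$, a solution with $|x(0)|\le R$ and $|w(0)|\ge N$ spends time at most $\delta$ in $\{|x|\le R\}$ during $[0,1]$.

Otherwise there are counterexamples $(x_j,w_j)$ with $\rho\to0$, $N_j=|w_j(0)|\to\infty$ and $w_j(0)/N_j\to w_0\ne0$. By (4) and Gronwall's lemma, they are $O(N_j)$ on $[0,1]$. Hence $Cw_j/N_j\to u(t):=Ce^{At}w_0$ uniformly. By observability and analyticity, $u$ has finitely many zeros in $[0,1]$.

Let $\nu$ be a vague limit point of the images of Lebesgue measure under $t\mapsto(t,x_j(t))$. It is a finite measure on $[0,1]\times\mathbb R^n$. Its time marginal is dominated by Lebesgue measure, and it gives mass at least $\delta$ to the compact set $[0,1]\times\{|x|\le R\}$.

For $\theta\in\mathcal C_c^1([0,1]\times\mathbb R^n)$, integrate $\frac d{dt}\theta(t,x_j(t))$ and divide by $N_j$. Since $f$ is bounded on the support of $\theta$, the limit is
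$$\int\partial_x\theta(t,x)\,u(t)\,d\nu=0.$$
Applied to the translates of $\theta$, this shows that $\int\theta(t,x+su(t))\,d\nu$ does not depend on $s$. As $s\to\infty$ the integral tends to zero by dominated convergence. Hence $\nu=0$, a contradiction, and the claim is proved.

Let $t_*\le\infty$ be the first time a solution meets $\mathcal S=\{|x|\le R,\ |w|\le N\}$. For $s\le t<t_*$, the set $\{\tau\in[s,t]:|x(\tau)|\le R\}$ is covered by at most $t-s+1$ unit intervals that start in this set. By the claim, its measure is at most $\delta(t-s+1)$. Inequality (3) gives
$$\|\Phi_x(t,s)\|\le e^{c/2}e^{-c(t-s)/2}.$$
For small $\rho$, Lemma 1 yields an exponential bound for $D\phi$ up to time $t_*$, with constants independent of the solution.

It remains to bound $D\phi$ for solutions starting in $\mathcal S$. Let $x^*$ be the equilibrium of $f$. At $\rho=0$ the Jacobian at $(x^*,0)$ is Hurwitz. Hence there is a small Lyapunov ellipsoid around this point on which the Jacobian is uniformly negative in the associated norm, and on whose boundary the field points strictly inward. By (4), the flow maps $\mathcal S$ into its interior at some fixed time. All these properties persist for small $\rho$, and give a uniform exponential bound for $D\phi$ on $\mathcal S$. Multiplying the two bounds proves item 1.

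*Proof of item 2.* The set $\mathcal J=\{J_h(x):x\ne0\}$ is compact, and $\sigma_\infty(f)=\inf_{\|\cdot\|}\max_{\mathcal J}\mu$. Consider products $\Pi=e^{t_lJ_l}\cdots e^{t_1J_1}$ with $J_i\in\mathcal J$ and $t_i\ge0$, of duration $T=\sum t_i$.

The Berger–Wang theorem [16] states that, for a bounded set $\Sigma$ of matrices,
$$\lim_{k\to\infty}\ \sup_{\Pi\in\Sigma^k}|\Pi|^{1/k}=\limsup_{k\to\infty}\ \sup_{\Pi\in\Sigma^k}r(\Pi)^{1/k},$$
where $\Sigma^k$ is the set of $k$-fold products. Apply it to the products of duration one. If $r(\Pi)\le e^{\omega T}$ always held, then for every $\omega'>\omega$ the formula $\sup_{\Pi,T}e^{-\omega'T}|\Pi v|$ would define a norm with $\mu\le\omega'$ on $\mathcal J$. This contradicts $\omega<\sigma_\infty(f)$. Hence some product has $r(\Pi)>e^{\omega T}$.

Dwell at the corresponding points and move quickly between them, avoiding the origin. This gives a $T$-periodic $\mathcal C^1$ curve $p$ in $\mathbb R^n\setminus\{0\}$ such that the monodromy matrix $\Pi_p$ of $\dot v=J_h(p(t))v$ satisfies $r(\Pi_p)>e^{\omega T}$. If $n=1$, one of the constant curves $p=\pm1$ has this property.

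Choose $\beta\ge1$ such that $e^{\beta T}\Pi_p$ does not have the eigenvalue $1$. Then $p$ is a nondegenerate periodic solution of $\dot p=h(p)+\beta p+u_0(t)$, for a continuous $T$-periodic $u_0$. Replace $u_0$ by a uniformly close trigonometric polynomial $u$. By the implicit function theorem there is a $T$-periodic solution $q$ close to $p$, and still $r(\Pi_q)>e^{\omega T}$.

Write $e^{-\beta t}u(t)=Ce^{At}y_0$, where all eigenvalues of $A$ have real part $-\beta$. By homogeneity, $e^{-\beta t}q(t)$ solves $\dot x=h(x)+Ce^{At}y_0$. As $R\to\infty$, the fields $f(R\,\cdot)/R$ converge to $h$ in $\mathcal C^1$ on compact subsets of $\mathbb R^n\setminus\{0\}$.

For the solution of (10) from $(Rq(0),Ry_0/\rho_1)$, it follows that $x(t)/R\to e^{-\beta t}q(t)$ on each interval $[0,kT]$, and that $\partial x(kT)/\partial x(0)\to\Pi_q^k$. Hence $\sup_z|D\phi(kT,z)|\ge r(\Pi_q)^k$ for all $k$. ∎

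## V. Examples

### A. The FitzHugh–Nagumo model

Consider the example of [1] with a general coupling:
$$\dot x=x-\frac{x^3}3+c+\rho_1g_1(y),\qquad\varepsilon\dot y=-by+\rho_2g_2(x),$$
where $b,\varepsilon>0$ and $c>2/3$. The field $f_1(x)=x-x^3/3+c$ is positive to the left of its only zero $x^*>2$.

As in [1], we use a weight that is constant outside a compact interval on each side. Let $V_1=e^{2\psi(x)}v^2$, where $\psi'\le0$ is smooth, has compact support in $(-\infty,x^*)$, and satisfies $\psi'f_1\le-2$ on $[-2,2]$. Then $V_1$ has rate $1$ and bounded slope. Also, $\sigma(f_1)=1$ and $\sigma_\infty(f_1)=-\infty$.

For $g_1,g_2\in\mathcal B$, Theorem 2 gives global IES at small gains. For the usual couplings $g_1=-y$ and $g_2=x$, Theorem 4 gives global IES whenever $\rho_1\rho_2$ is small. This improves the small-gain conclusion for this model in [1], which holds on a compact set and needs both gains small.

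By Theorem 3, some $g_1\in\mathcal L$ destroys global IES at every gain. An explicit choice is
$$g_1(y)=\ell(y)\sin\ell(y),\qquad\ell(y)=\ln\ln(e+y^2).\tag{11}$$
Indeed, choose $y_j\to\infty$ with $\rho_1g_1(y_j)=-c$, and start from $(0,y_j)$. Since $g_1'(y)=o(1/|y|)$, the argument of Step 3 in Lemma 3 gives $x\to0$ on every fixed interval $[0,T]$. Hence $\partial x(T)/\partial x(0)\to e^T$.

**Remark 3.** Take instead $f_1(x)=-x-2\sin x$, $f_2(y)=-y$, $g_2(x)=x$ and $g_1$ from (11). Here $-3\le f_1(x)/x\le-1/2$. For small gains, the hypotheses of the global theorem of [1] hold with $V_1=(x/f_1(x))^2v^2$, $V_2=v^2$ and $W=x^2+y^2$. The interconnection is therefore globally WIES. Since $f_1'(\pi)=1$, the preceding argument with $\rho_1g_1(y_j)=\pi$ shows that it is never globally IES.

### B. A Lipschitz IES system with no function of bounded slope

Let
$$\dot x_1=-x_1,\qquad\dot x_2=-x_2\big(1+4e^{-s^2}\big),\qquad s=x_2\sqrt{1+x_1^2}.$$
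The Jacobian is triangular. Its diagonal entries are $-1$ and $-1+d(s)$, where $d(s)=4(2s^2-1)e^{-s^2}$. Its off-diagonal entry is bounded by $8|s|^3e^{-s^2}$, so the field is globally Lipschitz.

Along a solution, either $s\equiv0$ or $\frac d{dt}\ln|s|\le-1$. Hence
$$\int_0^\infty\max(d(s(t)),0)\,dt\le\int_{1/\sqrt2}^\infty\frac{d(s)}s\,ds<\infty,$$
and Lemma 1 gives global IES.

Now consider the path on $[0,T]$ with $x_1=Re^{-t}$ and $s\equiv1$. Its input is bounded by $4e^T/R$, while $|\Phi_\xi(T,0)|\ge e^{(4/e-1)T}$. Letting $R\to\infty$ and then $T\to\infty$ shows that (5) fails for all $K,\lambda,\gamma$. By Theorems 1 and 2, one bounded coupling to $\dot y=-y$ destroys global IES at every gain.

### C. Quadratic functions do not suffice

A stable linear differential inclusion need not have a quadratic Lyapunov function [17]. We reproduce this obstruction at arbitrarily small scales. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with $1\le\varphi'\le20$, $\varphi'(0)=20$, and $\varphi'(s)=1$ for $|s|\ge1$. It acts on vectors componentwise. With $N=I+S/2$, consider on $\mathbb R\times\mathbb R^2$
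$$\dot x_0=-x_0,\qquad\dot w=-\epsilon(x_0)\,\varphi(s),\qquad s=\frac{Nw}{\epsilon(x_0)},\qquad\epsilon(x_0)=\frac1{\sqrt{1+x_0^2}}.$$

The $w$-block of the Jacobian is $-DN$, where $D=\operatorname{diag}\varphi'(s)$. Its measure in the maximum norm is at most $-1/2$. The off-diagonal block $-\epsilon'(x_0)(\varphi(s)-Ds)$ is bounded. The Jacobian is therefore bounded, and it is uniformly negative in the norm $\max(\beta|x_0|,|w_1|,|w_2|)$ for large $\beta$. By (3) and Theorem 1, there is an exponential Finsler Lyapunov function of bounded slope.

Suppose there were one of the form $v^\top M(x_0,w)v$. Then $M$ is globally Lipschitz. On $[0,T]$, take the two paths with $x_0=Re^{-t}$ and $s\equiv e_i$, $i=1,2$. Their inputs and their mutual distance are $O(1/R)$. Displacements with $\delta x_0=0$ evolve with the constant matrices
$$A_1=-\operatorname{diag}(1,20)N,\qquad A_2=-\operatorname{diag}(20,1)N=SA_1S^\top.$$
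Let $M_i(t)$ be the $w$-block of $M$ along the $i$th path. For large $R$, inequality (6) gives $\dot M_i+A_i^\top M_i+M_iA_i\preceq0$. The averages $\bar M_i$ over $[0,T]$ thus satisfy
$$A_i^\top\bar M_i+\bar M_iA_i\preceq\frac{\bar c}{T}I,\qquad\bar M_1-\bar M_2=O(1/R).$$
Letting $R\to\infty$ and then $T\to\infty$ along subsequences produces $P\succ0$ with $A_i^\top P+PA_i\preceq0$ for both $i$. Since $P+S^\top PS=(\operatorname{tr}P)I$, this implies $A_1^\top+A_1\preceq0$. But $v^\top A_1v=2$ for $v=(4,-1)^\top$, a contradiction. Theorem 2 is therefore false if only quadratic functions are allowed.

### D. Loss of stability under linear coupling

Let $\chi$ be smooth, equal to $0$ near $0$ and to $1$ for large arguments, with $0\le\varrho\chi'(\varrho)\le1/4$. In polar coordinates, the map $(\varrho,\theta)\mapsto(\varrho e^{2\chi(\varrho)\sin\theta},\theta)$ is a bi-Lipschitz diffeomorphism of the plane. It carries $\dot x=(S-I)x$ to a smooth, globally IES system. For large $|x|$, the new field is
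$$f(x)=Sx+\Big(\frac{2x_1}{|x|}-1\Big)x.$$
Far out on the positive $x_1$-axis, $J_f=I+S$, so $\sigma_\infty(f)\ge1$. In (10), take $A=-1$, $B=0$ and $C=-(2,1)^\top$. Then $x=\rho_1ye_1$ is a solution as long as $\rho_1y$ is large and positive. Displacements in $x$ grow like $e^t$ along it, for an arbitrarily long time. Global IES therefore fails for every $\rho_1>0$.

## VI. Conclusion

For time-invariant, globally Lipschitz IES subsystems, we characterized when global IES survives weak additive coupling. Bounded Lipschitz couplings require exactly a Finsler Lyapunov function of bounded slope. Arbitrary Lipschitz couplings require exactly a uniformly negative Jacobian in a constant norm. For linear coupling to a stable linear system, negativity outside a compact set suffices.

The converse in the linear case was proved only for asymptotically homogeneous fields, and for $\sigma_\infty=0$ it excludes only a common rate. A full characterization in that case remains open, as do converse statements for time-varying subsystems.
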